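# Incomplete discrete gradients: the query complexity of nonsmooth DC optimization with lexicographic derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete gradient imitates $n$ directional differentiations performed one after another. This paper studies how many of them a deterministic method needs. The objective is a difference of two unknown convex $L$-Lipschitz functions on $\mathbb R^n$, with initial optimality gap at most $\Delta$. A query of order $k$ returns its value and $k$ successive (lexicographic) directional derivatives. It is proved that finding a Goldstein $(\delta,\varepsilon)$-stationary point takes more than $(L/\varepsilon)^{c(n-k)}$ queries, provided that $n-k$ exceeds an absolute constant, $\varepsilon\le cL(n-k)/n$ and $\Delta>2L\delta$. For $k\ge1$ and $\varepsilon\le L$, an algorithm using at most $(1+\Delta/(\delta\varepsilon))(CL/\varepsilon)^{2(n-k)+5}$ queries is given. Here $c,C>0$ are absolute constants. Thus, for $k\geq 1$, polynomial query complexity is attainable exactly when $n-k$ stays bounded. It is also shown, for $k\ge 1$, that finitely many queries can always produce an exact Clarke subgradient if and only if $k\ge n-1$.

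**Keywords:** nonsmooth optimization, DC functions, discrete gradients, lexicographic derivatives, oracle complexity.

**Mathematical Subject Classification:** 90C56, 90C60, 49J52, 52A40.

## 1 Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x)=f_1(x)-f_2(x),\qquad x\in\mathbb R^n, \tag{1}$$

in which $f_1$ and $f_2$ are convex and Lipschitz continuous. Such a function $f$ is called a DC function. A method can examine $f$, but not its two components separately.

Bagirov, Karasözen and Sezer [1] approach problems of this kind through discrete gradients. They take finite differences along a staircase of $n$ rapidly decreasing steps. In the limit, each step differentiates the directional derivative produced by the previous step, and the $n$ steps together give a Clarke subgradient. This limit is the lexicographic derivative of Nesterov [2]. The forward mode of Khan and Barton [3] evaluates it by propagating $n$ directions simultaneously.

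It is natural to ask whether the whole staircase is needed. A smooth gradient can be assembled from $\lceil n/k\rceil$ separate computations with $k$ directions each. Khan and Yuan [4] found a nonsmooth analogue in the plane, where four ordinary directional derivatives determine a Clarke subgradient. In general one could hope to replace a complete staircase by polynomially many shorter ones, adaptively chosen.

Known complexity results leave room for this. Goldstein stationary points [5] of Lipschitz functions can be found in polynomially many queries by randomized methods [6, 7]. Deterministic methods are weaker [8], and Kornowski [9] and Ding and Yuan [10] proved that they need exponentially many queries. However, these lower bounds hold even when subgradients are available, so they cannot apply to DC functions with bounded Lipschitz constants of the components. For those functions Kong and Lewis [11] gave a deterministic subgradient method with a dimension-free bound. For convex minimization from exact values, the deterministic complexity is nearly quadratic in $n$ at accuracy of order $n^{-1/2}$ [12].

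In this paper we show that almost the whole staircase is needed. Let $\mathcal Q_k$ be the worst-case number of queries with $k$ steps that a deterministic method needs to find a $(\delta,\varepsilon)$-stationary point. The components are $L$-Lipschitz and the initial gap is at most $\Delta$. Put $m=n-k$. We prove that

$$\Big(\frac L\varepsilon\Big)^{cm}<\mathcal Q_k\le\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\Big(\frac{CL}{\varepsilon}\Big)^{2m+5}. \tag{2}$$

The upper bound holds for $k\ge1$ and $\varepsilon\le L$. The lower bound holds for $k\ge 0$, $m\ge m_0$, $\varepsilon\le cLm/n$ and $\Delta>2L\delta$. The constants $c,C,m_0$ are absolute. For example, at a small fixed accuracy, exact derivatives along $0.99n$ successive directions still leave an exponential cost, whereas $n$ directions give a dimension-free cost. The hard functions are piecewise linear. We obtain similar bounds for the approximation of a single subgradient.

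As in [9, 10], the hard function has constant slope along a hidden direction and is truncated from below. As in [12], it is selected from a product of large convex sets of admissible slopes. The main task is to hide the direction while keeping the convex components uniformly Lipschitz. For this we solve a Gaussian Minkowski problem at every step of every staircase. The sharp isoperimetric inequality ensures that no measure is lost as the number of steps grows.

Section 2 collects the tools, and Section 3 defines the queries. Convex functions with prescribed lexicographic derivatives are constructed in Section 4, and a common hidden direction is found in Section 5. Sections 6 and 7 treat the computation of subgradients and of stationary points. Conclusions are drawn in Section 8.

## 2 Preliminaries

The norm is Euclidean, $\mathbb B$ is the closed unit ball, and $P_X$ is the orthogonal projector onto a subspace $X$. The coordinate vectors are $e^1,\dots,e^n$.

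### 2.1 The Clarke and Goldstein subdifferentials

We write $f'(x,d)$ for the directional derivative of a Lipschitz function $f$. Its Clarke subdifferential $\partial f(x)$ is the compact convex set with support function

$$f^0(x,d)=\limsup_{y\to x,\ t\to+0}t^{-1}[f(y+td)-f(y)].$$

For convex $f_1,f_2$ we have $\partial(f_1-f_2)(x)\subset\partial f_1(x)-\partial f_2(x)$ [13]. The Goldstein subdifferential is

$$\partial_\delta f(x)=\operatorname{co}\bigcup_{\|y-x\|\le\delta}\partial f(y).$$

A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

Let $\mathcal F_n(L)$ be the class of differences of two convex $L$-Lipschitz functions on $\mathbb R^n$. Let $\mathcal F_n(L,\Delta)$ be its subclass defined by $f(0)-\inf f\le\Delta$.

### 2.2 Gaussian measures

Let $H$ be an affine subspace of dimension $r$, and let $o_H$ be its point nearest to the origin. We denote by $\gamma_H$ the standard Gaussian measure on $H$ centered at $o_H$, and put

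$$\nu_H(X)=(2\pi)^{-r/2}\int_X e^{-\|y\|^2/2}\,dy=e^{-\|o_H\|^2/2}\gamma_H(X),\qquad X\subset H.$$

Let $\Phi$ be the standard normal distribution function. We use the following known facts.

**(G1)** [14, 15] Let $\mu$ be $\gamma_H$, possibly conditioned on a closed convex set of positive measure. If $\mu(X)\ge1/2$, then $\mu\{y:\operatorname{dist}(y,X)\le t\}\ge\Phi(t)$ for $t\ge0$.

**(G2)** [16, Theorem 2] Let $Y$ be a symmetric convex set in a Euclidean space $H$. If $Y$ contains a centered ball of radius $r$ and $\gamma_H(Y)\le1/2$, then $\gamma_H(sY)\le(2s)^{r^2/4}$ for $0<s\le1/2$.

**(G3)** [17, 18] An $a\times b$ standard Gaussian matrix $\Gamma$ satisfies $\mathbf P(\|\Gamma\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$. If $a\ge b$, then $\det(\Gamma^T\Gamma)$ is distributed as a product of independent variables $\chi^2_a,\dots,\chi^2_{a-b+1}$.

**(G4)** Let $G$ be a standard Gaussian vector in $\mathbb R^r$. Then $\mathbf P(\|G\|>\sqrt r+t)\le e^{-t^2/2}$. A $\lambda$-Lipschitz function of $G$ has variance at most $\lambda^2$. For a Lipschitz map $\Psi$ and a symmetric matrix $S$, integration by parts gives $\mathbf E\langle SG,\Psi(G)\rangle=\mathbf E\operatorname{tr}(S\,D\Psi(G))$.

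## 3 Lexicographic queries

Given $f\in\mathcal F_n(L)$, a point $x$ and directions $d^1,\dots,d^k$, define

$$\varphi_0=f'(x,\cdot),\qquad \varphi_l=\varphi_{l-1}'(d^l,\cdot),\quad l=1,\dots,k.$$

**Definition 1** *A query of order $k$, $0\le k\le n$, is a tuple $(x;d^1,\dots,d^k)$. Its answer is*

$$f(x),\ \varphi_0(d^1),\ \varphi_1(d^2),\ \dots,\ \varphi_{k-1}(d^k).$$

*A deterministic method chooses each query, and finally its output, as an arbitrary function of the problem parameters and the previous answers.*

Order $0$ gives function values, and order $1$ adds ordinary directional derivatives. Only queries are counted, and arithmetic is exact. Throughout, $m=n-k$.

For a convex function $g$ consider the faces

$$R_0=\partial g(x),\qquad R_l=\operatorname{Argmax}\{\langle p,d^l\rangle:p\in R_{l-1}\}.$$

The $l$-th function $\varphi_l$ of $g$ is the support function of $R_l$ [19, Section 23]. We call $R_k$ the *last face*. It follows that the functions $\varphi_l$ exist for $f=f_1-f_2$, and that

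$$\varphi_{l-1}(d^l)=\langle p^+-p^-,d^l\rangle,\qquad l=1,\dots,k, \tag{3}$$

for any points $p^+,p^-$ of the last faces of $f_1,f_2$.

**Remark 1** For signed coordinate directions, these are the faces used in [1, Section 4]. When $\partial f_1(x)$ and $\partial f_2(x)$ are polytopes, the finite differences considered there converge to the answer to a query of order $n$. This requires the ratio of successive steps to be below a threshold that depends on $f$ and $x$.

**Remark 2** The face $R_l$ does not change if $d^l$ is multiplied by a positive number or a combination of earlier directions is added to it. If $d^l$ is such a combination, then $R_l=R_{l-1}$. Given a query, we may therefore delete dependent directions, apply the Gram–Schmidt process, and complete the result to $k$ orthonormal vectors. The new last face lies in the old one, and the new directions span a space containing the old ones. By (3), if the new query is answered by zeros, so is the old one. Queries with orthonormal directions will be called *normalized*.

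**Proposition 1** *For all $l\geq 0$ and $d,z\in\mathbb R^n$,*

$$\varphi_l(d+z)-\varphi_l(d)\le f^0(x,z).$$

**Proof:** For $l=0$ the left side is the limit of $t^{-1}[f(x+td+tz)-f(x+td)]$ as $t\to+0$. For $l\ge1$ it is the limit of $t^{-1}[\varphi_{l-1}(d^l+td+tz)-\varphi_{l-1}(d^l+td)]$. By induction this quotient is at most $t^{-1}f^0(x,tz)=f^0(x,z)$. $\triangle$

## 4 Convex functions with prescribed lexicographic derivatives

We first show how to cut a convex body so that all new facets are large. The variational problem in the proof is a version, relative to a convex body, of the one used for the Gaussian Minkowski problem in [20].

**Proposition 2** *Let $H$ be an affine subspace with $\dim H\ge2$, and let $K\subset H$ be compact and convex with $\nu_H(K)>0$. Suppose that the functions $\langle a^j,\cdot\rangle$, $j=1,\dots,s$, are nonconstant on $H$, and that $\theta_1,\dots,\theta_s>0$ sum to one. Then there is $b\in\mathbb R^s$ such that the sets*

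$$K_b=\{y\in K:\langle a^j,y\rangle\le b_j\ \ \forall j\},\qquad H_j=\{y\in H:\langle a^j,y\rangle=b_j\}$$

*satisfy $\nu_H(K_b)>0$ and*

$$\nu_{H_j}(K_b\cap H_j)\ge\theta_j\,\nu_H(K),\qquad j=1,\dots,s.$$

**Proof:** Rescale each $a^j$ so that the gradient of $\langle a^j,\cdot\rangle$ on $H$ has norm one. Let $\mu$ be $\gamma_H$ conditioned on $K$. Choose $b$ to

$$\text{minimize}\quad\sum_j\theta_jb_j\quad\text{subject to}\quad\mu(K_b)\ge1/2.$$

The feasible set is nonempty, closed and bounded below in every coordinate, so a minimizer exists.

Let $\mathbf 1=(1,\dots,1)$ and $t>0$. The set $K_{b+t\mathbf 1}$ contains all points of $K$ within distance $t$ of $K_b$. By (G1), $\mu(K_{b+t\mathbf 1})\ge\Phi(t)$.

Fix $j$ and $\lambda>1/\theta_j$. Decreasing the $j$-th coordinate of $b+t\mathbf 1$ by $\lambda t$ gives a smaller objective value than that of $b$. The resulting vector is therefore infeasible, and the part removed from $K_{b+t\mathbf 1}$ has $\mu$-measure at least $\Phi(t)-1/2$. With $H(\tau)=\{y\in H:\langle a^j,y\rangle=\tau\}$, Fubini's theorem gives

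$$\frac1{\sqrt{2\pi}}\int_{b_j+t-\lambda t}^{b_j+t}\nu_{H(\tau)}\big(K_{b+t\mathbf 1}\cap H(\tau)\big)\,d\tau\ \ge\ \Big(\Phi(t)-\frac12\Big)\nu_H(K). \tag{4}$$

Let $t\to+0$ and $\tau\to b_j$. By compactness, the projections of the sets $K_{b+t\mathbf 1}\cap H(\tau)$ onto $H_j$ eventually lie in any neighborhood of $K_b\cap H_j$. Hence the upper limit of the integrand is at most $\nu_{H_j}(K_b\cap H_j)$. Dividing (4) by $t$ and using $\Phi'(0)=1/\sqrt{2\pi}$, we obtain

$$\lambda\,\nu_{H_j}(K_b\cap H_j)\ge\nu_H(K).$$

It remains to let $\lambda\to1/\theta_j$. $\triangle$

Now fix $N$ distinct normalized queries

$$(x^i;d^{i,1},\dots,d^{i,k}),\qquad i=1,\dots,N.$$

Let $D_i$ be the span of the directions of query $i$, and let $U_i=D_i^\perp$. Thus $\dim U_i=m$. For $j\ne i$ define a vector $a^{ij}$ as follows:

- if $x^j\ne x^i$, then $a^{ij}=x^j-x^i$;
- if $x^j=x^i$, then $a^{ij}=d^{j,l}$, where $l$ is the first index with $d^{j,l}\ne d^{i,l}$.

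A subspace $V$ with $\dim V\ge k+1$ is *in general position* if $P_V$ is injective on all spaces $D_i$ and $D_i+\mathbb Ra^{ij}$. These spaces have dimension at most $k+1$.

**Proposition 3** *Let $V$ be in general position. There exist numbers $c_i,b_{ij}$ and translates $H_i$ of $U_i$ such that the sets*

$$Z_i=\{y\in H_i:\langle a^{ij},y\rangle<b_{ij}\ \ \forall j\ne i\}$$

*have the following properties.*

*1) $\dim(H_i\cap V)=\dim V-k$ and $\nu_{H_i\cap V}(Z_i\cap V)\ge1/(2N)$.*

*2) For every selection $p^i\in Z_i$, the function*

$$g(x)=\max_i\,[c_i+\langle p^i,x-x^i\rangle] \tag{5}$$

*satisfies $g(x^i)=c_i$, and its last face for query $i$ is $\{p^i\}$.*

**Proof:** Divide the queries into classes of level $l$, $0\le l\le k$. Two queries are in the same class if their points and their first $l$ directions coincide. Choose $\beta\in(0,1)$ with $\beta^k\ge1/2$. For every class $\mathcal C$ of level $l$ we construct an affine subspace $H(\mathcal C)\subset V$ of dimension $\dim V-l$, and a relatively open convex set $O(\mathcal C)\subset H(\mathcal C)$, such that

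$$\nu_{H(\mathcal C)}(O(\mathcal C))\ge\beta^l|\mathcal C|/N. \tag{6}$$

At level $0$ we use the classical construction of a power diagram with prescribed masses [21]. Let $\theta_x$ be the fraction of the queries made at the point $x$, and let $G$ have distribution $\gamma_V$. Consider the convex function

$$c\longmapsto\mathbf E\max_x\,[\langle x,G\rangle-c(x)]+\sum_x\theta_xc(x).$$

It is invariant under addition of a constant to $c$, and it is at least $\sum_x\theta_xc(x)-\min_xc(x)$. Hence it has a minimizer. Distinct query points have distinct projections onto $V$, so ties in the maximum have probability zero. The optimality condition then says that the set

$$\{y\in V:\langle x'-x,y\rangle<c(x')-c(x)\ \text{ for all query points }x'\ne x\}$$

has Gaussian measure $\theta_x$. We take it as $O(\mathcal C)$ for the class at $x$, with $H(\mathcal C)=V$.

Suppose that a class $\mathcal C$ of level $l<k$ has been treated. Let $\mathcal C_1,\dots,\mathcal C_s$ be its subclasses, and let $a^1,\dots,a^s$ be their $(l+1)$-th directions. General position implies that each $\langle a^j,\cdot\rangle$ is nonconstant on $H(\mathcal C)$. Choose a compact convex set $K\subset O(\mathcal C)$ containing at least the fraction $\beta$ of its measure. Apply Proposition 2 with $\theta_j=|\mathcal C_j|/|\mathcal C|$, and put

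$$H(\mathcal C_j)=\{y\in H(\mathcal C):\langle a^j,y\rangle=b_j\},$$

$$O(\mathcal C_j)=\{y\in O(\mathcal C)\cap H(\mathcal C_j):\langle a^{j'},y\rangle<b_{j'}\ \ \forall j'\ne j\}.$$

We claim that $O(\mathcal C_j)$ contains $K_b\cap H(\mathcal C_j)$ up to a null set. The vectors $a^j,a^{j'}$ are distinct unit vectors orthogonal to the first $l$ directions. By general position, $\langle a^{j'},\cdot\rangle$ can be constant on $H(\mathcal C_j)$ only if $a^{j'}=-a^j$. In that case its value is $-b_j$, and $-b_j<b_{j'}$ because $K_b$ has positive measure. This proves the claim, and hence (6) at level $l+1$.

A class of level $k$ consists of one query $i$. Put $c_i=c(x^i)$. Let $H_i$ be the set of all $y\in\mathbb R^n$ satisfying the $k$ equations imposed on the classes containing $i$. Let $Z_i\subset H_i$ be defined by the corresponding strict inequalities. Their normals are the vectors $a^{ij}$, and $Z_i\cap V=O(\{i\})$. This proves 1).

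Take $p^i\in Z_i$ for all $i$. If $x^j\ne x^i$, then the inequality of level $0$ for $p^j$ gives $c_j+\langle p^j,x^i-x^j\rangle<c_i$. Therefore

$$g(x^i)=c_i,\qquad\partial g(x^i)=\operatorname{co}\{p^j:x^j=x^i\}.$$

Suppose that $x^j=x^i$ and that the two queries first differ at direction $l$. Then $p^j$ and $p^i$ have the same inner products with $d^{i,1},\dots,d^{i,l-1}$, while $\langle d^{i,l},p^j\rangle<\langle d^{i,l},p^i\rangle$. Hence the face $R_l$ for query $i$ is the convex hull of the points $p^j$ belonging to its class of level $l$. For $l=k$ this proves 2). $\triangle$

**Remark 3** Any two selections from the sets $Z_i$ give two functions (5) whose difference answers all $N$ queries by zeros. Indeed, their values at $x^i$ agree, and two points of $Z_i$ differ by a vector of $U_i$, so (3) applies.

## 5 Construction of a hidden direction

We want all sets $Z_i$ to extend far on both sides of one hyperplane. They already have large sections by $V$, and we now show that they extend transversally to $V$. The sets depend on $V$, but their normals $a^{ij}$ do not. This allows a union bound.

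In this section $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant, and

$$q=\lfloor m/320\rfloor\ge m/400,\qquad M\ge2,\qquad N\le M^m.$$

The symbols $C_0,C_1,\dots$ denote positive absolute constants. Since $M\ge2$, constant factors can be absorbed into powers of $M$.

**Proposition 4** *There exist $C_1$ and an $n\times q$ matrix $\Gamma$ with the following properties, where $\sigma=M^{-C_1}$ and $B_i=P_{U_i}\Gamma/(3M\sqrt m)$.*

*1) The space $V=\ker\Gamma^T$ has dimension $n-q$ and is in general position.*

*2) $\|\Gamma\|\le4\sqrt n$, and $\|B_i\|\le1$ for all $i$.*

*3) For every $i$, and every subspace $T$ spanned by at most $m/2$ of the vectors $P_{U_i}a^{ij}$, including $T=\{0\}$,*

$$\det\big(B_i^T(I-P_T)B_i\big)\ge\sigma^{2q}.$$

**Proof:** Take $\Gamma$ standard Gaussian. Property 1) holds almost surely, because $q+k+1\le n$. By (G3), property 2) fails with probability at most $e^{-2n}+Ne^{-2M^2m}<1/4$.

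Fix $i$ and $T$. By (G3), the determinant in 3) equals $(9M^2m)^{-q}$ times a product of $q$ independent variables $\chi_a^2$ with $a\ge m/3$. For $r=\lfloor m/12\rfloor$ we have

$$\mathbf E(\chi_a^2)^{-r}=[(a-2)(a-4)\cdots(a-2r)]^{-1}\le(6/m)^r.$$

By Markov's inequality, 3) fails for this pair with probability at most $(54M^2\sigma^2)^{rq}$. There are at most $N^{m/2+1}\le M^{m^2}$ pairs, and $rq\ge m^2/5000$. For sufficiently large $C_1$, the total probability of failure of 3) is below $1/4$. $\triangle$

The next proposition turns the determinant condition into a transversal extension. Its proof measures the dimension of a random face by Gaussian integration by parts, as in the theory of statistical dimension [22].

**Proposition 5** *Let $U$ be a Euclidean space of dimension $m$, and let $B:\mathbb R^q\to U$ satisfy $\|B\|\le1$. Let $W$ be the range of $B$, let $V'=W^\perp$, and let*

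$$E=\{y\in U:|\langle a^j,y\rangle|\le s_j\ \ \forall j\}$$

*be given by finitely many inequalities with $s_j>0$. Assume that*

$$\gamma_{V'}(E\cap V')\ge M^{-3m},\qquad\det\big(B^T(I-P_T)B\big)\ge\sigma^{2q} \tag{7}$$

*for every $T$ spanned by at most $m/2$ of the $a^j$, including $T=\{0\}$. Let $\xi\in\mathbb R^q$ be standard Gaussian. Then, with probability at least $1-M^{-2m}$, there is $y\in E$ such that*

$$\|y\|\le\sqrt m,\qquad\langle B\xi,y\rangle\ge mM^{-C_2}.$$

**Proof:** Write $B=JS$, where $J$ is an isometry of $\mathbb R^q$ onto $W$. Then $\|S\|\le1$ and $|\det S|\ge\sigma^q$. Let $G$ be a standard Gaussian vector in $U$.

*First we enlarge the section.* For $t\ge 2$ put $E'=t(E\cap V')+\sqrt q\,(\mathbb B\cap V')$. If $\gamma_{V'}(E')\le1/2$, then (G2) gives

$$M^{-3m}\le\gamma_{V'}(t^{-1}E')\le(2/t)^{q/4}.$$

This is impossible for $t=M^{C_3}$ with $C_3$ sufficiently large. Fix this $t$. Then $\gamma_{V'}(E')>1/2$, and (G1) gives $\mathbf E\operatorname{dist}(P_{V'}G,E')^2\le1/2$. Consequently

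$$\mathbf E\operatorname{dist}\big(G,t(E\cap V')\big)^2\le q+(\sqrt q+1)^2\le5q. \tag{8}$$

*Next we stretch the set along $W$.* Put

$$\tau=\sigma^8,\qquad\rho=60/\tau,\qquad A=t(P_{V'}+\rho P_W),\qquad F=AE.$$

The polyhedron $F$ contains $t(E\cap V')$, and its normals are $\pm A^{-1}a^j$. Let $\Pi$ be the metric projection onto $F$. The map $y\mapsto y-\Pi(y)$ is Lipschitz and piecewise affine. Almost everywhere its derivative is $P_{T'}$, where $T'$ is the span of the normals active at $\Pi(y)$. We regard $T'$ as a function of $G$. By (G4) and (8),

$$\mathbf E\dim T'=\mathbf E\langle G,G-\Pi(G)\rangle\le\sqrt{5qm}\le m/8.$$

Thus $\mathbf P(\dim T'>m/2)\le1/4$.

Suppose that $\dim T'\le m/2$. Then $T'=A^{-1}T$ for a subspace $T$ covered by (7). The matrix $J^T(I-P_T)J$ has eigenvalues in $[0,1]$ and determinant at least $\sigma^{2q}$. At most $q/8$ of its eigenvalues are therefore smaller than $\tau^2$.

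The operators $J^TP_TJ$ and $P_TP_WP_T$ have the same nonzero eigenvalues. Hence $T$ has a subspace $T_0$ of codimension at most $q/8$ on which $\|P_{V'}x\|\ge\tau\|x\|$. For $x\in T_0$,

$$\|P_WA^{-1}x\|\le\frac{\|x\|}{t\rho}\le\frac{\|A^{-1}x\|}{\tau\rho}=\frac{\|A^{-1}x\|}{60}.$$

Extending an orthonormal basis of $A^{-1}T_0$ to one of $T'$, we find

$$\operatorname{tr}(P_WP_{T'})\le q/8+m/3600\le q/4.$$

In all cases this trace is at most $q$, so its expectation is at most $q/2$. A second application of (G4) gives

$$\mathbf E\langle P_WG,\Pi(G)\rangle=q-\mathbf E\operatorname{tr}(P_WP_{T'})\ge q/2. \tag{9}$$

*Finally we pass from expectation to high probability.* For $z\in W$ put

$$|z|_*=\max\{\langle z,y\rangle:y\in F,\ \|y\|\le\sqrt m\}.$$

Since $0\in F$, we have $\|\Pi(G)\|\le\|G\|$. So $\Pi(G)$ lies within distance $(\|G\|-\sqrt m)_+$ of $F\cap\sqrt m\,\mathbb B$. Also

$$\mathbf E(\|G\|-\sqrt m)^2\le m^{-1}\mathbf E(\|G\|^2-m)^2=2.$$

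Thus (9) and the Cauchy–Schwarz inequality give $\mathbf E|P_WG|_*\ge q/2-\sqrt{2q}$.

The function $|\cdot|_*$ is $\sqrt m$-Lipschitz. By (G4) and Chebyshev's inequality, the symmetric convex set $Y=\{z\in W:|z|_*\le q/4\}$ has $\gamma_W(Y)\le1/2$ when $m_0$ is large. It contains the ball of radius $q/(4\sqrt m)$. The density of $B\xi$ on $W$ is at most $\sigma^{-q}$ times the standard Gaussian density, because $\|S\|\le1$ and $|\det S|\ge\sigma^q$. By (G2),

$$\mathbf P(B\xi\in sY)\le\sigma^{-q}(2s)^{q^2/(64m)}\le M^{-2m}$$

for $s=M^{-C_4}$ with $C_4$ sufficiently large.

Outside this event there is $y'\in F$ with $\|y'\|\le\sqrt m$ and $\langle B\xi,y'\rangle\ge sq/4$. Then $y=A^{-1}y'$ belongs to $E$ and satisfies

$$\|y\|\le\sqrt m,\qquad\langle B\xi,y\rangle\ge\frac{sq}{4t\rho}\ge mM^{-C_2}.\qquad\triangle$$

**Theorem 1** *There are absolute constants $C_0\ge1$ and $m_0$ with the following property. Let $m=n-k\ge m_0$ and $M\ge2$, and let at most $M^m$ queries of order $k$ be given. Then there exist polyhedral convex $1$-Lipschitz functions $f_1,f_2$, a unit vector $u$ and a number $a\ge M^{-C_0}\sqrt{m/n}$ such that $f_1-f_2$ answers all the queries by zeros and*

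$$f_1(x+tu)=f_1(x)+at,\qquad f_2(x+tu)=f_2(x)-at\qquad\forall x\in\mathbb R^n,\ t\in\mathbb R.$$

**Proof:** By Remark 2 we may assume that the queries are normalized and distinct, and that their number $N$ is positive. Choose $\Gamma$ and $V$ by Proposition 4, and the sets $Z_i$ by Proposition 3. The space $V_i=U_i\cap V$ is the orthogonal complement in $U_i$ of the range of $B_i$.

Fix $i$, and put $H=H_i\cap V$. Part 1) of Proposition 3 implies that

$$\gamma_H(Z_i\cap V)\ge\frac1{2N},\qquad\|o_H\|\le\sqrt{2\log(2N)}.$$

Let $X,X'$ be independent with distribution $\gamma_H$. The vectors $p=(X+X')/2$ and $\zeta=(X-X')/\sqrt2$ are independent, and $\zeta$ has distribution $\gamma_{V_i}$. We have

$$\mathbf P\big(p+\zeta/\sqrt2\in Z_i,\ \ p-\zeta/\sqrt2\in Z_i\big)\ge\frac1{4N^2}.$$

By (G4), the event $\|p-o_H\|>\sqrt m+\sqrt{2\log(8N^2)}$ has probability at most $1/(8N^2)$. Hence there is a point $p^i\in V$ such that

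$$\|p^i\|\le\sqrt{2\log(2N)}+\sqrt m+\sqrt{2\log(8N^2)}\le3M\sqrt m$$

and both points $p^i\pm\zeta/\sqrt2$ lie in $Z_i$ with probability at least $1/(8N^2)\ge M^{-3m}$. By convexity, $p^i\in Z_i$. Define

$$E_i=\big\{y\in U_i:|\langle a^{ij},y\rangle|\le\sqrt2\,(b_{ij}-\langle a^{ij},p^i\rangle)\ \ \forall j\ne i\big\}.$$

Then $\gamma_{V_i}(E_i\cap V_i)\ge M^{-3m}$, and $p^i\pm y/2\in Z_i$ for all $y\in E_i$.

Proposition 5 applies to each pair $E_i,B_i$, with normals $P_{U_i}a^{ij}$. Since $NM^{-2m}\le1/4$ and $\mathbf P(\|\xi\|>2\sqrt q)\le1/4$, a single $\xi$ with $\|\xi\|\le2\sqrt q$ satisfies its conclusion for all $i$. For this $\xi$ we have $\|\Gamma\xi\|\le8\sqrt{nq}\le\sqrt{nm}$. Put $u=\Gamma\xi/\|\Gamma\xi\|$. We obtain points $y^i\in E_i$ such that

$$\|y^i\|\le\sqrt m,\qquad\langle u,y^i\rangle\ge3M^{1-C_2}m/\sqrt n.$$

Shorten the vectors $y^i$ so that the last inequality is an equality for every $i$.

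Define $g_1,g_2$ by (5), using the selections $p^i+y^i/2$ and $p^i-y^i/2$. Their difference gives zero answers by Remark 3. All these slopes have norm at most $4M\sqrt m$. Since $u\perp V$, their inner products with $u$ are $\pm\frac32M^{1-C_2}m/\sqrt n$. The functions $f_j=g_j/(4M\sqrt m)$ have the required properties with $C_0=C_2+2$. $\triangle$

**Remark 4** The factor $\sqrt{m/n}$ cannot be improved in order. Take $\lfloor n/m\rfloor$ queries whose spaces $U_i$ are disjoint blocks of coordinates. For one of them $\|P_{U_i}u\|\le\sqrt{2m/n}$. By (3), zero answers force $a\le\|P_{U_i}u\|$.

From now on put $c=\min\{4^{-C_0},1/(4C_0)\}$.

**Corollary 1** *Let $m\ge m_0$ and $0<\varepsilon\le cLm/n$, and let at most $(L/\varepsilon)^{cm}+2$ queries of order $k$ be given. There exist $f\in\mathcal F_n(L)$ with polyhedral components, a unit vector $u$ and $b\ge2\varepsilon$ such that $f$ answers all the queries by zeros and*

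$$\langle u,v\rangle=b\qquad\forall v\in\partial f(x),\ x\in\mathbb R^n. \tag{10}$$

**Proof:** Take $M=(L/\varepsilon)^{1/(2C_0)}\ge2$. The number of queries is at most $M^{m/2}+2\le M^m$. Since $m/n\ge\varepsilon/L$, Theorem 1 gives $a\ge\varepsilon/L$. Put $f=L(f_1-f_2)$ and $b=2aL$. Then $f^0(x,\pm u)=\pm b$, which implies (10). $\triangle$

## 6 Computation of subgradients

Let $k\ge1$, and split vectors as $z=(z',z'')\in\mathbb R^{k-1}\times\mathbb R^{m+1}$. Use $e^1,\dots,e^{k-1}$ as the first $k-1$ directions of a query at $x$. The first $k-1$ coordinates are constant on the faces $R_{k-1}$ of both components. Therefore

$$\varphi_{k-1}(z',z'')=\langle v',z'\rangle+\psi(z''). \tag{11}$$

Here $v'$ consists of the first $k-1$ derivatives in the answer, and $\psi$ is positively homogeneous and $2L$-Lipschitz. One query of order $k$ gives $v'$ and one value of $\psi$.

**Algorithm 1** Approximation of a subgradient at $x$ with tolerance $\eta\in(0,L]$.

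*Step 1.* Set $s=\eta/(8L)$. Choose an $s^2$-net $\mathcal N$ in the unit ball of $\mathbb R^{m+1}$ with $|\mathcal N|\le(3/s^2)^{m+1}$.

*Step 2.* Compute $v'$ and the values $\psi(d)$, $d\in\mathcal N$.

*Step 3.* Find a minimizer $d^*$ of $\psi(d)+2L\|d\|^2$ over $\mathcal N$. Return $v=(v',-4Ld^*)$.

**Proposition 6** *For $f\in\mathcal F_n(L)$, Algorithm 1 uses at most $(192L^2/\eta^2)^{m+1}$ queries, and $\operatorname{dist}(v,\partial f(x))\le\eta$.*

**Proof:** The count follows from Step 1. The function $\psi+2L\|\cdot\|^2$ attains its global minimum in the unit ball, where it is $6L$-Lipschitz. Thus $d^*$ minimizes it globally up to an error $6Ls^2$. For a unit vector $z$, Proposition 1 and (11) give

$$s f^0(x,z)\ge s\langle v',z'\rangle+\psi(d^*+sz'')-\psi(d^*)\ge s\langle v,z\rangle-8Ls^2.$$

Hence $\langle v,z\rangle\le f^0(x,z)+\eta$ for all unit $z$, which is the assertion. $\triangle$

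**Theorem 2** *Consider deterministic methods which use queries of order $k$ and must succeed for every $f\in\mathcal F_n(L)$.*

*1) If $k\ge1$ and $0<\varepsilon\le L$, a vector within distance $\varepsilon$ of $\partial f(0)$ can be found with at most $(192L^2/\varepsilon^2)^{m+1}$ queries.*

*2) If $m\ge m_0$ and $0<\varepsilon\le cLm/n$, finding such a vector requires more than $(L/\varepsilon)^{cm}$ queries in the worst case.*

*3) If $k\ge1$, a method that always returns an element of $\partial f(0)$ after finitely many queries exists if and only if $k\ge n-1$.*

**Proof:** Part 1) is Proposition 6.

For 2), suppose that a method uses at most $(L/\varepsilon)^{cm}$ queries. Run it on the zero function, and apply Corollary 1 to its queries. The method returns the same vector for $0$, $f$ and $-f$. By (10), the sets $\partial f(0)$ and $\partial(-f)(0)$ are at distance at least $4\varepsilon$ from each other. So the output is wrong for $f$ or for $-f$.

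For 3), first let $k=n$. With coordinate directions, the function $\varphi_n$ is linear and its gradient is given by the answer. This gradient belongs to $\partial f(0)$ by Proposition 1.

If $k=n-1$, then $\psi$ in (11) is a function of two variables. Khan and Yuan [4] proved that, for a Lipschitz directionally differentiable function on $\mathbb R^2$, the vector of half-differences of the directional derivatives along $\pm e^1$ and $\pm e^2$ is a Clarke subgradient. Thus four queries give $v''\in\partial\psi(0)$. Proposition 1 and (11) imply

$$\langle(v',v''),z\rangle\le\langle v',z'\rangle+\psi^0(0,z'')\le f^0(0,z)$$

for all $z$. Hence $(v',v'')\in\partial f(0)$.

Now let $k\le n-2$, and take the finitely many queries made by a method on the zero function. We may assume that there is at least one, and we normalize them. Choose a unit vector $u$ outside all the spaces $D_i$ and $D_i+\mathbb Ra^{ij}$. Then $V=u^\perp$ is in general position.

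By Proposition 3 there are points $p^i\in Z_i\cap V$. Since $u\notin D_i$, there are also $y^i\in U_i$ with $\langle u,y^i\rangle=1$. The sets $Z_i$ are relatively open, so $p^i\pm ay^i\in Z_i$ for all $i$ if $a>0$ is small. These two selections, after rescaling, give $f\in\mathcal F_n(L)$ with zero answers which satisfies (10) for some $b>0$. The method returns the same vector for $f$ and $-f$, although their subdifferentials are disjoint. $\triangle$

## 7 Computation of stationary points

The following algorithm uses the aggregation scheme of Wolfe [23] in the form analysed in [6, 11]. Its line search uses a uniform grid, so arbitrary approximate Clarke subgradients suffice.

Let $k\ge1$ and $0<\varepsilon\le L$. Put $\eta=\varepsilon/16$ and $K=\lceil32L/\varepsilon\rceil$. Denote by $v(y)$ the output of Algorithm 1 at $y$ with tolerance $\eta$.

**Algorithm 2** Descent with queries of order $k$.

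*Step 1.* Set $x=0$.

*Step 2.* Set $w=v(x)$.

*Step 3.* If $\|w\|\le\varepsilon/2$, return $x$. Otherwise set $d=-w/\|w\|$.

*Step 4.* If $f(x+\delta d)-f(x)\le-\delta\|w\|/4$, replace $x$ by $x+\delta d$ and go to Step 2.

*Step 5.* Among the vectors $v(x+j\delta d/K)$, $j=1,\dots,K$, choose $v$ with the largest $\langle v,d\rangle$. Replace $w$ by the point of least norm in $[w,v]$ and go to Step 3.

**Proposition 7** *For $f\in\mathcal F_n(L,\Delta)$, Algorithm 2 returns a $(\delta,\varepsilon)$-stationary point. It uses at most $(1+\Delta/(\delta\varepsilon))(CL/\varepsilon)^{2m+5}$ queries, where $C$ is an absolute constant.*

**Proof:** The vector $w$ always lies within distance $\eta$ of the convex set $\partial_\delta f(x)$. Hence the output is $(\delta,\varepsilon)$-stationary. Every move in Step 4 decreases $f$ by at least $\delta\varepsilon/8$, so there are at most $8\Delta/(\delta\varepsilon)$ moves.

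Consider Step 5. Put $h=\delta/K$ and $y^j=x+jhd$. Each $v(y^j)$ is within distance $\eta$ of $\partial f_1(y^j)-\partial f_2(y^j)$. Convexity gives

$$\langle v(y^j),d\rangle\ge\frac{f_1(y^j)-f_1(y^{j-1})}h-\frac{f_2(y^{j+1})-f_2(y^j)}h-\eta.$$

Average over $j=1,\dots,K$. Since the test in Step 4 has failed and $\|w\|>\varepsilon/2$, we obtain

$$\langle v,d\rangle\ge\frac{f(x+\delta d)-f(x)}\delta-\frac{2L}K-\eta\ge-\frac{\|w\|}4-\frac\varepsilon8\ge-\frac{\|w\|}2.$$

Thus $\langle v,w\rangle\le\|w\|^2/2$. Both vectors have norm at most $3L$. For $t=\|w\|^2/(72L^2)$,

$$\|w+t(v-w)\|^2\le(1-t)\|w\|^2+36L^2t^2=\|w\|^2-\frac{\|w\|^4}{144L^2}.$$

Consequently each execution of Step 5 increases $\|w\|^{-2}$ by at least $1/(144L^2)$. It is executed at most $1+576L^2/\varepsilon^2$ times at each point $x$. Each execution calls Algorithm 1 exactly $K$ times, and Proposition 6 gives the stated bound. $\triangle$

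Let $\mathcal Q_k$ be the least worst-case number of queries of order $k$ with which a deterministic method finds a $(\delta,\varepsilon)$-stationary point of every $f\in\mathcal F_n(L,\Delta)$.

**Theorem 3** *Let $m=n-k$ and $\delta>0$.*

*1) If $k\ge1$ and $0<\varepsilon\le L$, then $\mathcal Q_k\le(1+\Delta/(\delta\varepsilon))(CL/\varepsilon)^{2m+5}$.*

*2) If $k\ge0$, $m\ge m_0$, $0<\varepsilon\le cLm/n$ and $\Delta>2L\delta$, then $\mathcal Q_k>(L/\varepsilon)^{cm}$. This remains true when both components are required to be polyhedral.*

**Proof:** Part 1) is Proposition 7.

For 2), suppose that a method uses at most $(L/\varepsilon)^{cm}$ queries. Run it on the zero function, and let $\bar x$ be its output. Add a query at $0$ and a query at $\bar x$ to its list. Let $f=f_1-f_2$ be given by Corollary 1, and put

$$\tilde f=\max\{f,-\Delta\}=\max\{f_1,f_2-\Delta\}-f_2.$$

This function belongs to $\mathcal F_n(L,\Delta)$ and has polyhedral components.

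The function $f$ is $2L$-Lipschitz and vanishes at every query point. Since $\Delta>2L\delta$, we have $\tilde f=f$ on a neighborhood of the closed $\delta$-ball around each of these points. So the method receives only zeros on $\tilde f$ and returns $\bar x$. By (10), every element of $\partial_\delta\tilde f(\bar x)$ has norm at least $2\varepsilon$. Hence $\bar x$ is not $(\delta,\varepsilon)$-stationary. $\triangle$

**Corollary 2** *Let $1\le k(n)\le n$. The quantity $\mathcal Q_{k(n)}$ is bounded by a polynomial in $n$, $L/\varepsilon$ and $\Delta/(\delta\varepsilon)$, for all parameters with $\varepsilon\le L$, if and only if $n-k(n)$ is bounded.*

**Proof:** Sufficiency follows from part 1) of Theorem 3. For necessity take $L=\delta=1$, $\Delta=3$ and $\varepsilon=c/n$. A polynomial bound becomes a fixed power of $n$, up to a constant factor. Part 2) gives $\mathcal Q_{k(n)}>n^{c(n-k(n))}$ whenever $n-k(n)\ge m_0$. $\triangle$

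**Remark 5** For $k=0$, the direct search of [10, Theorem 2.3] gives $\mathcal Q_0\le1+(1+2\Delta/(\delta\varepsilon))(1+8L/\varepsilon)^n$. So the order of the exponent in the lower bound is correct in this case too.

**Remark 6** The hard functions are semismooth and quasidifferentiable, with polytopes as subdifferentials and superdifferentials. There is no conflict with the convergence theorem of [1], which is asymptotic. However, a deterministic rule for choosing the steps of a discrete gradient from function values defines a method of order $0$. Under the conditions of part 2) of Theorem 3, no such rule reaches $(\delta,\varepsilon)$-stationarity within $(L/\varepsilon)^{cn}$ evaluations for all functions in $\mathcal F_n(L,\Delta)$.

## 8 Conclusions

We have studied deterministic methods for DC optimization that can perform $k$ successive directional differentiations of the objective. Under the conditions of Theorems 2 and 3, the cost of finding an approximate subgradient or a Goldstein stationary point is exponential in the number $n-k$ of missing differentiations. Thus a complete discrete gradient cannot be replaced by polynomially many substantially shorter ones. For $k\geq 1$, exact subgradients are finitely computable precisely when at most one differentiation is missing.

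The lower bounds concern deterministic methods without separate access to the convex components. We have not tried to optimize the constants in the exponents, and the complexity for $\varepsilon>cL(n-k)/n$ is not determined here.
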